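# The price of an unknown covariance in the reconstruction of a stationary Gaussian field

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a centered stationary field $X$ on $[0,1]^d$ with unknown spectral measure, Hölder continuous in quadratic mean of some positive order. One path is observed without noise at $n$ points. Let $e_k$ be the error of the $k$-term Karhunen–Loève expansion of $X$. We construct a single procedure, based on a random design, whose root mean integrated square error is $O((\ln n/n)^a)$ whenever $e_k=O(k^{-a})$. The remaining results concern Gaussian fields. Every nonsequential procedure pays this logarithm on some fixed field, and sequential designs cannot remove it from the underlying oracle inequality. The logarithm disappears when the dominant frequency sets belong to a known family of small entropy, in particular for isotropic fields in dimension $d\ge2$. Finally, we give a strongly consistent estimator of the decay exponent of $e_k$, when this exponent exists.

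*MSC:* 62M40; 60G10; 60G15; 41A25

*Keywords:* Inference for Gaussian processes; Adaptive reconstruction; Karhunen–Loève expansion; Random designs; Minimax rate

## 1. Introduction

Let $X=\{X(t),\,t\in[0,1]^d\}$ be a real random field with unknown covariance, one path of which is to be reconstructed from $n$ of its values. For $d=1$, Blanke and Vial [3] estimate the number $r_0$ of mean square derivatives of a Gaussian process and use it to choose the degree of a piecewise interpolation. Their rate is almost optimal because they assume a form of local nondeterminism, under which smoothness determines the best possible accuracy. In general it does not: a process without any derivative may be reconstructible at an arbitrarily fast polynomial rate (Example 2). The proper benchmark is the Karhunen–Loève error $e_n$.

We ask how closely this benchmark can be approached when the spectral measure of a stationary field is arbitrary and unknown. Under a Hölder condition of any positive order, one procedure attains every polynomial rate of $e_n$, with $n$ replaced by $n/\ln n$. For nonsequential designs this loss is exact. For Gaussian fields it can be avoided over every class of spectra of small entropy.

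Earlier work on adaptation treats particular regularity classes: ([19], unknown local scale, two-stage designs), ([3,4], unknown smoothness), ([1], unknown anisotropy, up to logarithmic factors). The design of [2] suits all spectra, but its reconstruction uses the spectral measure. Selection among finitely many kernels is studied in [18], with a logarithmic loss. The closest results come from sparse recovery: ([13], $O(k\log N)$ samples for $k$ dominant frequencies on a grid of size $N$), ([14], periodic functions, several logarithmic factors), ([7,8], sparse sums of off-grid exponentials). Here the field is not periodic, its spectrum may be continuous, and the comparison is with the best of all $k$-dimensional spaces.

Our procedure combines the multilevel Monte Carlo scheme of [23,16] with iterative hard thresholding [5]. Lemma 4.1, which relates eigenvalues to frequencies, is an elementary relative of the structure theorem of [15] for Toeplitz matrices. Our main lower bound cannot hide the signal under white noise of comparable size, since this would destroy the decay of $e_k$. It uses a geometric superposition, as in [9], and an entropy inequality of the kind known for self-similar measures [11].

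Section 2 presents the assumptions and the design. The results are stated in Section 3 and proved in Section 4.

## 2. The general framework

### 2.1. Assumptions

Put $D=[0,1]^d$ and $\phi_\omega(t)=\exp(2\pi\mathrm i\,\omega\cdot t)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(D)$, and $|x|$ for the maximum norm on $\mathbb R^d$.

**Assumption 2.1 (A2.1).**

(i) $X$ is real, measurable and centered, and $\mathrm E\,X(s)X(t)=\int\phi_\omega(t-s)\,F(\mathrm d\omega)$ for a finite symmetric measure $F$ on $\mathbb R^d$.

(ii) The tail $\tau(N)=F\{|\omega|>N\}$ is $O(N^{-2\gamma})$ for some $\gamma>0$.

Condition (ii) holds as soon as $X$ is Hölder continuous in quadratic mean. Gaussianity is assumed only where stated.

If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the covariance operator on $L^2(D)$, we set
$$e_k^2=\sum_{j>k}\lambda_j=\min_{\dim V\le k}\mathrm E\operatorname{dist}^2(X,V).$$

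A *procedure of size $n$* evaluates $X$ at no more than $n$ points and returns some $\widehat X\in L^2(D)$. It may use a randomization independent of $X$. It is *nonsequential* if its points depend on this randomization only. Its risk is $R(\widehat X)=(\mathrm E\|X-\widehat X\|^2)^{1/2}$.

For Gaussian $X$ the risk is at least $e_n$, even when $F$ is known [22]. If $F$ is known and $e_k=O(k^{-a})$, the scheme of [16], applied to the eigenfunctions, has risk $O(n^{-a})$.

We identify $x\in\mathbb Z^d$ with the *cell* $x+[0,1[^d$. For $\Gamma\subset\mathbb Z^d$, let $\overline F(\Gamma)$ be the mass of $F$ outside the cells of $\Gamma$, and let
$$f_j=\min_{\#\Gamma\le j}\overline F(\Gamma)$$
be the mass outside the $j$ heaviest cells.

**Example 1** (*Hölder classes*). Let $d=1$. If $X$ has $r_0$ mean square derivatives and the last one is $\beta_0$-Hölder, then (ii) holds with $\gamma=r_0+\beta_0$, and $e_k=O(k^{-\gamma})$.

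**Example 2** (*Random Riemann series*). Let $q\ge a$ be an integer and
$$X(t)=\sum_{j\ge1}j^{-a-1/2}\big(\xi_j\cos2\pi j^qt+\xi_j'\sin2\pi j^qt\big),$$
with independent standard Gaussian coefficients. This process has no mean square derivative and $\gamma=a/q$, whereas $e_k\asymp k^{-a}$.

### 2.2. The sampling scheme

Fix a smooth function $\chi$ supported in $[-3/4,3/4]$ with $\sum_{j\in\mathbb Z}\chi(x-j)=1$, and put $\kappa(t)=\ln(t/(1-t))$. For $J\in\mathbb Z^d$ define
$$\chi_J(t)=\prod_{i=1}^d\chi(\kappa(t_i)-J_i),\qquad Q_J=\prod_{i=1}^d\kappa^{-1}\big(]J_i-1,J_i+1[\big).$$
The $\chi_J$ sum to one on the open cube, and each point lies in at most $2^d$ boxes $Q_J$. The $i$-th side of $Q_J$ has length of order $\exp(-|J_i|)$.

Let $u\mapsto t_J+H_Ju$ map the open unit cube onto $Q_J$, where $H_J$ is diagonal with entries in $]0,1[$. We reconstruct separately the functions
$$g_J(u)=(\chi_JX)(t_J+H_Ju).$$

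The box $Q_J$ receives the budget $n_J=n\pi_J$, where $\pi_J=\prod_i(4+4J_i^2)^{-1}$, so that $\sum_J\pi_J<1$. We set
$$B=\max(0,\lfloor\log_4n_J\rfloor),\qquad m_b=4^{-b}n_J,\qquad \nu_b=\lfloor2^{b-1}m_b\rfloor .$$
For $b=1,\dots,B$ we observe $g_J$ on two independent batches of $\nu_b$ independent uniform points. The second batch is used only in Theorem 3.4. The design is nonsequential and has at most $n$ points. Note that $m_{B+1}<1$ and
$$m_b\ge1,\qquad \nu_b\ge2^{b-2}m_b\qquad(1\le b\le B).\tag{2.1}$$

## 3. Main results

For $m>0$ put
$$w_m(l)=\ln(3+|l|^d/m),\qquad \mathcal S_m=\Big\{S\subset\mathbb Z^d:\ \sum_{l\in S}w_m(l)\le m\Big\}.$$
This family is finite, and it reduces to $\{\emptyset\}$ when $m<1$.

Fix $J$ and write $g=g_J$. Starting from $\widetilde g_{B+1}=0$, we proceed for $b=B,\dots,1$. If $u_1,\dots,u_{\nu_b}$ is the first batch of index $b$, we set
$$L_b(\psi)=\frac1{\nu_b}\sum_i(g-\widetilde g_{b+1})(u_i)\,\overline{\psi(u_i)},\qquad y_l=\langle\widetilde g_{b+1},\phi_l\rangle+L_b(\phi_l).$$
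We choose $\widehat S\in\mathcal S_{m_b}$ maximizing $\sum_{l\in S}|y_l|^2$, and put $\widetilde g_b=\sum_{l\in\widehat S}y_l\phi_l$.

Finally, each $\widetilde g_1=\widetilde g_{J,1}$ is carried back to $Q_J$ and extended by zero. The reconstruction $\widetilde X_n$ is the real part of the sum of these functions. It involves no parameter of $X$.

### 3.1. Upper and lower bounds for the error of reconstruction

**Theorem 3.1.** *Assume* A2.1(i) *and let $p>0$. For every integer $k\ge1$ and every $N\ge1$ such that $k\ln(3+N^d/k)\le n$,*
$$\mathrm E\|X-\widetilde X_n\|^2\le C\Big\{\max_{0\le j\le k}\Big(\frac{j+1}{k+1}\Big)^pe_j^2+\tau(N)\Big\},$$
*where $C$ depends only on $d$, $p$ and $\chi$.*

The choices $p=2a$ and $N=k^{a/\gamma}$ give the following rates.

**Corollary 3.1.** *Under* A2.1*, if $e_k=O(k^{-a})$, then*
$$R(\widetilde X_n)=\begin{cases}O(n^{-a})&\text{if }\gamma\ge ad,\\ O\big((\ln n/n)^a\big)&\text{if }\gamma<ad.\end{cases}$$

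Let $\mathcal C(a,\gamma)$ be the class of Gaussian fields satisfying A2.1(i), with $e_k\le(k+1)^{-a}$ for all $k\ge0$ and $\tau(N)\le N^{-2\gamma}$ for all $N\ge1$. Corollary 3.1 holds uniformly on this class.

**Theorem 3.2.** *Let $0<\gamma<ad$. With the infimum taken over nonsequential procedures of size $n$,*
$$\inf_{\widehat X_n}\ \sup_{X\in\mathcal C(a,\gamma)}R(\widehat X_n)\asymp(\ln n/n)^a .$$
*Moreover, for every sequence $(\widehat X_n)$ of such procedures there is one field in $\mathcal C(a,\gamma)$ for which $\limsup_n\,(n/\ln n)^aR(\widehat X_n)>0$.*

For sequential procedures we prove that the sample size required in Theorem 3.1 has the right order.

**Theorem 3.3.** *Let $0<\delta\le1/4$. There are $c>0$ and $M_0$, depending only on $d$ and $\delta$, with the following property. Let $k,N$ be positive integers with $N^d\ge M_0k$, and let $n\le ck\ln(N^d/k)$. Then every procedure of size $n$, sequential or not, has risk at least $1/2$ for some stationary Gaussian field with $e_0^2\le2$, $e_{2k}\le\delta$ and $\tau(2N)=0$.*

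**Remark 3.1.** (1) On the fields of Theorem 3.3, Theorem 3.1 gives risk at most $C\delta$ from $C_\delta k\ln(N^d/k)$ points, with $C$ independent of $\delta$. The discrete lower bound of [12] for sequential sampling loses a factor $\log\log N$, which our proof avoids.

(2) The fields used for Theorem 3.3 have a long plateau of eigenvalues. We do not know whether Theorem 3.2 itself extends to sequential procedures.

(3) Our criterion is integrated, whereas that of [3] is pointwise. We count observations and make no claim on computing time.

### 3.2. Adaptation without the logarithm

A *catalogue* is a sequence $(\mathcal G_i)_{i\ge0}$, where $\mathcal G_i$ is a finite nonempty collection of sets of at most $2^i$ cells. We call it *small* if $\ln\#\mathcal G_i=O(2^{(1-\eta)i})$ for some $\eta\in\,]0,1[$.

**Theorem 3.4.** *For every small catalogue there are nonsequential procedures $\widetilde X^{\mathcal G}_n$ of size $n$ with the following property. If $X$ is Gaussian, satisfies* A2.1*, and for some $a>0$*
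$$\min_{\Gamma\in\mathcal G_i}\overline F(\Gamma)=O(4^{-ai}),\tag{3.1}$$
*then $R(\widetilde X_n^{\mathcal G})=O(n^{-a})$. The procedures depend on neither $a$ nor $\gamma$.*

**Corollary 3.2.** *Let $d\ge2$. One sequence of nonsequential procedures has risk $O(n^{-a})$ for every $a>0$ and every isotropic Gaussian field satisfying* A2.1(i) *and $e_k=O(k^{-a})$.*

**Remark 3.2.** By Lemma 4.1 below, the fields of $\mathcal C(a,\gamma)$ satisfy (3.1) for the catalogue of all sets of at most $2^i$ cells $x$ with $|x|\le2^{ai/\gamma}+1$. For this catalogue $\ln\#\mathcal G_i=O((i+1)2^i)$. In view of Theorem 3.2, the exponent $1-\eta$ cannot be replaced by any exponent larger than one.

### 3.3. Estimation of the exponent $a$

We observe $X$ at $n$ further independent uniform points $s_1,\dots,s_n$. As in [3], the criterion is the error at these held-out points:
$$\widehat D_n=\frac1n\sum_{i=1}^n\big(X(s_i)-\widetilde X_n(s_i)\big)^2,\qquad\widehat a_n=\frac{\ln(1/\widehat D_n)}{2\ln n}.$$

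**Theorem 3.5.** *Let $X$ be Gaussian and satisfy* A2.1*. Suppose that $a=\lim_k\ln(1/e_k)/\ln k$ exists in $]0,\infty]$. Then $\widehat a_n\to a$ almost surely as $n\to\infty$ along the powers of two.*

Neither local nondeterminism nor any bound on derivatives of the covariance is required.

## 4. Auxiliary results and proofs

The letter $C$ denotes constants that may change from line to line and never depend on $n$, $J$ or $b$. We write $P_S$ for the orthogonal projection onto the span of $\{\phi_l,\,l\in S\}$. For the standard concentration inequalities see [6,17], and for mutual information $I(\cdot\,;\cdot)$ see [21].

### 4.1. Auxiliary results

**Lemma 4.1.** *There is an integer $C_0=C_0(d)$ with the following property. If $A\subset D$ has volume at least $1/2$ and $V\subset L^2(A)$ has dimension at most $j$, then*
$$\mathrm E\operatorname{dist}^2_{L^2(A)}(X,V)\ge f_{C_0j}/4.$$
*In particular $f_{C_0j}\le4e_j^2$.*

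**Proof.** Let $\alpha(\omega)$ be the norm of the projection of $\phi_\omega|_A$ onto the complexification of $V$. Then
$$\mathrm E\operatorname{dist}^2_{L^2(A)}(X,V)=\int\big(\operatorname{vol}A-\alpha^2(\omega)\big)\,F(\mathrm d\omega),$$
and the integrand is nonnegative. Plancherel's formula gives $\int\alpha^2(\omega)\,\mathrm d\omega\le j$.

The function $\alpha$ is $2\pi d$-Lipschitz. Hence, in a cell where it reaches $1/2$, it is at least $1/4$ on a set of volume at least $(8\pi d)^{-d}$. There are thus at most $16(8\pi d)^dj$ such cells. Outside them the integrand is at least $1/4$. $\square$

In the next three lemmas $J$ is fixed, $H=H_J$ and $\theta_l=\langle g,\phi_l\rangle$. Given sets of cells $\Gamma_0,\dots,\Gamma_\ell$ with $\#\Gamma_i\le2^i$, put $R_i=2^{(\ell-i)/(2d)}$ and
$$S(\Gamma_0,\dots,\Gamma_\ell)=\bigcup_{i=0}^{\ell}\ \bigcup_{x\in\Gamma_i}\{l\in\mathbb Z^d:\ |l-Hx|\le2R_i\}.\tag{4.1}$$
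This set has at most $\sum_i2^i(5R_i)^d\le C_12^\ell$ elements, where $C_1=4\cdot5^d$.

**Lemma 4.2.** *There are numbers $v_l\ge0$ such that, for every $q>0$ and with constants independent of $J$ and $F$:*

(a) $\mathrm E|\sum c_l\theta_l|^2\le\sum v_l|c_l|^2$ *for all finitely supported complex sequences $(c_l)$;*

(b) $\sum_lv_l\le Cf_0$ *and* $v_l\le C_q(1+|l|)^{-q}f_0+C\tau(|l|/2)$;

(c) *the set $S$ of* (4.1) *satisfies, with $\Gamma_{-1}=\emptyset$,*
$$\sum_{l\notin S}v_l\le C_q\sum_{i=-1}^\ell2^{-q(\ell-i)}\,\overline F(\Gamma_i).$$

**Proof.** Let $\varphi(u)=\chi_J(t_J+Hu)$. On each side of $Q_J$, the quantity $\min(t,1-t)$ is comparable to the length of that side. Moreover $|\kappa^{(s)}(t)|\le C_s\min(t,1-t)^{-s}$ for $s\ge1$. So every derivative of $\varphi$ is bounded uniformly in $J$. As $\varphi$ has compact support in the open cube, its Fourier transform satisfies $|\widehat\varphi(x)|\le C_q(1+|x|)^{-q}$ for all $q$.

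In particular $C_2=\sup_{J,x}\sum_l|\widehat\varphi(l-x)|$ is finite. We set
$$v_l=C_2\int|\widehat\varphi(l-H\omega)|\,F(\mathrm d\omega).$$
Since $\mathrm E|\sum c_l\theta_l|^2=\int|\sum c_l\widehat\varphi(l-H\omega)|^2F(\mathrm d\omega)$, (a) follows from the Cauchy–Schwarz inequality. The first part of (b) is immediate. For the second, split the integral at $|\omega|=|l|/2$ and use $|H\omega|\le|\omega|$.

For (c), classify $\omega$ by the first $i$ such that $\omega$ lies in a cell of $\Gamma_i$, with $i=\ell+1$ if there is none. Class $i$ has mass at most $\overline F(\Gamma_{i-1})$. If $i\le\ell$ and $l\notin S$, then $|l-H\omega|\ge R_i$, whence
$$\sum_{l\notin S}|\widehat\varphi(l-H\omega)|\le C_qR_i^{-2dq}=C_q2^{-q(\ell-i)}.$$
For $i=\ell+1$ this sum is at most $C_2$. Integrating over each class gives (c). $\square$

At stage $b$ we write $r=g-\widetilde g_{b+1}$, $m=m_b$, $\nu=\nu_b$ and
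$$z_l=L_b(\phi_l)-\langle r,\phi_l\rangle,\qquad z_*^2=\max_{S\in\mathcal S_m}\sum_{l\in S}|z_l|^2,\qquad\rho=\nu^{-2}\sum_i|r(u_i)|^2 .$$
Let $\mathrm E_b$ denote expectation given $X$ and the batches of index larger than $b$. By (2.1),
$$m\,\mathrm E_b\rho\le2^{2-b}\|r\|^2.\tag{4.2}$$

**Lemma 4.3.** $\mathrm E_bz_*^2\le C2^{-b}\|r\|^2$.

**Proof.** By symmetrization we may, at the cost of a factor $4$, replace $z_l$ by
$$\zeta_l=\nu^{-1}\sum_i\epsilon_i\,r(u_i)\overline{\phi_l(u_i)},$$
where the $\epsilon_i$ are independent random signs. Condition on the points. Hoeffding's inequality, applied to the real and imaginary parts, gives $\mathbb P(|\zeta_l|^2>4\rho x)\le4\exp(-x)$. For every $S\in\mathcal S_m$,
$$\sum_{l\in S}|\zeta_l|^2\le8\rho m+\sum_{l\in\mathbb Z^d}\big(|\zeta_l|^2-8\rho\,w_m(l)\big)_+ .$$
The last sum has conditional mean at most $16\rho\sum_l(3+|l|^d/m)^{-2}\le C\rho m$. We conclude with (4.2). $\square$

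**Lemma 4.4.** *Put $\sigma_m(g)=\min_{S\in\mathcal S_m}\|g-P_Sg\|$. For every $q>0$,*
$$\mathrm E\big(\|g-\widetilde g_1\|^2\mid X\big)\le C_q\sum_{b\ge1}4^{-qb}\sigma^2_{m_b}(g).$$

**Proof.** We have $y=\theta+z$. Let $S$ attain $\sigma_m(g)$, and let subscripts denote restrictions of sequences. The choice of $\widehat S$ gives $\|y_{S\setminus\widehat S}\|\le\|y_{\widehat S\setminus S}\|$, hence $\|\theta_{S\setminus\widehat S}\|\le\|\theta_{\widehat S\setminus S}\|+2z_*$. Therefore
$$\|g-\widetilde g_b\|^2=\|z_{\widehat S}\|^2+\|\theta_{S\setminus\widehat S}\|^2+\|\theta_{(S\cup\widehat S)^c}\|^2\le2\sigma_m^2(g)+9z_*^2 .$$
By Lemma 4.3, the conditional mean square errors $D_b$ satisfy $D_b\le2\sigma_{m_b}^2(g)+C2^{-b}D_{b+1}$. Also $D_{B+1}=\|g\|^2=\sigma^2_{m_{B+1}}(g)$. Iterating,
$$D_1\le2\sum_{b\ge1}C^{b-1}2^{-b(b-1)/2}\sigma_{m_b}^2(g),$$
and these weights decrease faster than any geometric sequence. $\square$

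The lower bounds rest on the following object. Let $k\le N^d$ be positive integers and $M=\lfloor N^d/k\rfloor$. Fix $k$ disjoint subsets of $\{1,\dots,N\}^d$ with $M$ elements each, and draw $\omega_i$ uniformly from the $i$-th one. A *$(k,N)$-block* is the field
$$U=k^{-1/2}\sum_{i=1}^kV_i,\qquad V_i(t)=\xi_i\cos(2\pi\omega_i\cdot t)+\xi_i'\sin(2\pi\omega_i\cdot t),$$
where the $\xi_i,\xi_i'$ are standard Gaussian and all variables are independent.

Given the frequencies, $U$ is a stationary Gaussian field of variance one and rank $2k$. The $V_i$ lie in fixed orthogonal subspaces, and each $\|V_i\|^2$ is a standard exponential variable.

**Lemma 4.5.** *There are an absolute constant $c_0>0$ and an integer $M_0$ such that, if $M\ge M_0$ and a random vector $Y$ satisfies $\sum_iI(\omega_i;Y)\le c_0k\ln M$, then $\mathrm E\|\mathrm E(U\mid Y)\|^2\le1/64$.*

**Proof.** Fix $i$ and put $p_x=\mathbb P(\omega_i=x\mid Y)$. The functions $\mathrm E(V_i\mathbb I_{\{\omega_i=x\}}\mid Y)$ are orthogonal for distinct $x$. Two applications of the Cauchy–Schwarz inequality give
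$$\mathrm E\|\mathrm E(V_i\mid Y)\|^2\le\mathrm E\big(p_{\omega_i}\|V_i\|^2\big)\le(2\,\mathrm E\,p_{\omega_i})^{1/2}.$$
Now $\mathrm E\,p_{\omega_i}$ is the probability that a draw from the posterior law equals $\omega_i$. By Fano's inequality it is at most $(I(\omega_i;Y)+\ln2)/\ln M$. Averaging over $i$ and using concavity, we get
$$\mathrm E\|\mathrm E(U\mid Y)\|^2\le(2c_0+2\ln2/\ln M_0)^{1/2},$$
which is at most $1/64$ for suitable $c_0$ and $M_0$. $\square$

The next lemma bounds the information carried by exact observations.

**Lemma 4.6.** *Let $Y_0,Y_1,\dots$ be i.i.d. square integrable vectors of $\mathbb R^n$, and let $Y=\sum_{b\ge0}4^{-b}Y_b$. Then $I(Y_0;Y)\le n\ln4$.*

**Proof.** Let $G$ be an independent standard Gaussian vector, and let $h(s)$ be the differential entropy of $Y+sG$. This function is finite and nondecreasing for $s>0$. We have $Y=Y_0+Y'/4$, where $Y'$ is a copy of $Y$ independent of $Y_0$. Hence
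$$I(Y_0;Y+sG)=h(s)-\big(h(4s)-n\ln4\big)\le n\ln4 .$$
Let $s\to0$ and use the lower semicontinuity of mutual information under weak convergence. $\square$

### 4.2. Proof of Theorem 3.1

Put $\bar f=\max_{0\le j\le k}\big(\frac{j+1}{k+1}\big)^pf_j$. We prove that
$$\mathrm E\|X-\widetilde X_n\|^2\le C(\bar f+\tau(N)).\tag{4.3}$$
This implies the theorem, because $f_j\le4e^2_{\lfloor j/C_0\rfloor}$ and $j+1\le C_0(\lfloor j/C_0\rfloor+1)$.

We first show that for $0<\vartheta\le1$ and every $J$,
$$\mathrm E\,\sigma_{\vartheta n}^2(g_J)\le C(\vartheta^{-2p}\bar f+\tau(N)).\tag{4.4}$$
Let $\Gamma_i$ consist of those among the $2^i$ heaviest cells that meet $\{|\omega|\le N\}$. For $2^i\le k$, including $i=-1$,
$$\overline F(\Gamma_i)\le(2k/2^i)^p\bar f+\tau(N).$$
Let $\ell\ge0$ satisfy $2^\ell\le\min(k,\vartheta n)$, and let $S$ be given by (4.1). Lemma 4.2(a) and (c), with $q=p+1$, yield
$$\mathrm E\|g-P_Sg\|^2\le C\big((k/2^\ell)^p\bar f+\tau(N)\big).$$

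Every $l\in S$ satisfies $|l|^d\le C(N^d+2^\ell)$, and the function $x\mapsto\sqrt x\,\ln(3+N^d/x)$ is increasing. So, for some $C_3\ge1$,
$$\sum_{l\in S}w_{\vartheta n}(l)\le C_32^\ell\ln(3+N^d/2^\ell)\le C_3(2^\ell/k)^{1/2}n .$$
Take the largest $\ell\ge0$ with $2^\ell\le k(\vartheta/C_3)^2$, which is allowed since $k\le n$. Then $S\in\mathcal S_{\vartheta n}$, and (4.4) follows. If there is no such $\ell$, then $k<(C_3/\vartheta)^2$, and (4.4) follows from $\mathrm E\|g\|^2\le Cf_0\le C(k+1)^p\bar f$.

The bounded overlap of the boxes gives
$$\|X-\widetilde X_n\|^2\le2^d\sum_J\operatorname{vol}(Q_J)\,\|g_J-\widetilde g_{J,1}\|^2 .\tag{4.5}$$
We apply Lemma 4.4 with $q=2p+1$, and (4.4) with $\vartheta=4^{-b}\pi_J$. The expectation of (4.5) is then at most
$$C(\bar f+\tau(N))\sum_J\operatorname{vol}(Q_J)\,\pi_J^{-2p}.$$
The volumes decrease exponentially in $|J|$ while $\pi_J^{-1}$ grows polynomially, so the series converges. $\square$

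### 4.3. Proof of Theorem 3.2

The upper bound is Corollary 3.1.

(i) *A random member of the class.* Put $N_s=\lceil2^{as/\gamma}\rceil$ for $s\ge1$. With independent $(2^s,N_s)$-blocks $U_{s,b}$, define
$$W_s=\sum_{b\ge0}4^{-b}U_{s,b},\qquad X=\sum_{s\ge1}2^{-as}W_s .$$
The series converge uniformly almost surely, since $\mathrm E\|U_{s,b}\|_\infty=O(\sqrt s)$. Given the collection $\boldsymbol\omega$ of all frequencies, $X$ is a stationary Gaussian field, and
$$\tau(N)\le C\sum_{s:\,N_s>N}4^{-as}\le CN^{-2\gamma}.$$

For an integer $s_0$, keep the blocks with $s\le s_0$ and $b<(a+1)(s_0-s)$. Their total rank is at most $C2^{s_0}$, and the other terms have total variance at most $C4^{-as_0}$. Hence $e_k\le C(k+1)^{-a}$. So a fixed multiple of $X$ belongs to $\mathcal C(a,\gamma)$ for every $\boldsymbol\omega$. After rescaling the procedures, it is enough to treat $X$.

(ii) *One level cannot be learned.* Let $M_s=\lfloor N_s^d2^{-s}\rfloor$, so that $\ln M_s\sim(ad/\gamma-1)s\ln2$. Let $s=s(n)$ be the least integer with $M_s\ge M_0$ and $c_02^s\ln M_s\ge n\ln4$. Then $2^s\asymp n/\ln n$.

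Condition on the randomization of $\widehat X_n$ and on all $W_{s'}$ with $s'\ne s$. The design is now fixed. Write $W=W_s$ and $U=U_{s,0}$, and let $Y$ be the vector of the values of $W$ on the design. Then
$$\widehat W=2^{as}\Big(\widehat X_n-\sum_{s'\ne s}2^{-as'}W_{s'}\Big)$$
is a function of $Y$, and $\|W-\widehat W\|=2^{as}\|X-\widehat X_n\|$.

Let $Y_b$ be the vector of the values of $U_{s,b}$ on the design. The frequencies $\omega_i$ of $U$ are independent, and they affect $Y$ only through $Y_0$. Lemma 4.6 therefore gives
$$\sum_iI(\omega_i;Y)\le I(Y_0;Y)\le n\ln4,$$
and Lemma 4.5 applies. With $\psi=\widehat W/\|\widehat W\|$, and $\psi=0$ if $\widehat W=0$, we obtain
$$\mathrm E\langle W,\psi\rangle\le\mathrm E\|\mathrm E(U\mid Y)\|+\mathrm E\|W-U\|\le\tfrac18+15^{-1/2}.$$

On the other hand,
$$\langle W,\psi\rangle\ge\|W\|-2\min(\|W-\widehat W\|,\|W\|),$$
and Jensen's inequality gives $\mathrm E\|W\|\ge\mathrm E\|U\|\ge\mathrm E\|V_1\|=\sqrt\pi/2$. Since $\sqrt\pi/2-\frac18-15^{-1/2}>\frac12$,
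$$\mathrm E\min\big(2^{as}\|X-\widehat X_n\|,\|W\|\big)\ge1/4 .$$

(iii) *Conclusion.* Let $R_n(\boldsymbol\omega)$ be the risk given the frequencies. As $\mathrm E(\|W\|\mid\boldsymbol\omega)\le2$,
$$\mathrm E\min\big(2^{as(n)}R_n(\boldsymbol\omega),2\big)\ge1/4 .$$
This proves the minimax bound. These variables are bounded, so the reverse Fatou lemma yields an $\boldsymbol\omega$ with $\limsup_n2^{as(n)}R_n(\boldsymbol\omega)\ge1/4$. $\square$

### 4.4. Proof of Theorem 3.3

Let $X=U+\delta Z$, where $U$ is a $(k,N)$-block and $Z$ is an independent stationary Gaussian field whose spectral measure is the uniform probability on $[-2N,2N]^d$. Given the frequencies, $X$ has the stated properties.

We condition on the randomization, and we may assume that the procedure uses exactly $n$ distinct points $T=(t_1,\dots,t_n)$. Let $Y$ be the vector of observations and $\Sigma_T$ the covariance matrix of $Z$ on $T$. Put $\mathcal Q_T(h)=h(T)^*\Sigma_T^{-1}h(T)$.

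(i) *For all $T$ and all $|\omega|\le N$, one has $\mathcal Q_T(\phi_\omega)\le4^dn$.* We use the translation argument for exponential sums, see [10]. Let $\mathcal P$ be the span of the functions $x\mapsto\phi_x(t_i)$. Then
$$\mathcal Q_T(\phi_\omega)=\sup_{P\in\mathcal P\setminus\{0\}}\frac{|P(\omega)|^2}{(4N)^{-d}\int_{[-2N,2N]^d}|P|^2}.$$
The squared moduli of an orthonormal basis of $\mathcal P$ in $L^2([0,N]^d)$ have a sum with integral $n$. So there is $x_0\in[0,N]^d$ such that
$$|P(x_0)|^2\le nN^{-d}\int_{[0,N]^d}|P|^2\qquad\text{for all }P\in\mathcal P.$$
As $\mathcal P$ is translation invariant, we may apply this to $P(\cdot+\omega-x_0)$, which proves the claim.

(ii) *The information bound.* For a function $u$, let $\mathbb P_u$ be the law of $Y$ when the procedure is applied to $u+\delta Z$. Given the past, each observation is Gaussian, with a variance that does not depend on $u$. The chain rule for the Kullback–Leibler divergence thus gives
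$$\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_{u'})=\frac{\mathrm E_u\,\mathcal Q_T(u-u')}{2\delta^2}.$$

Fix signs $\epsilon_1,\dots,\epsilon_k$. Let $V_\pm=(V_i:\epsilon_i=\pm1)$ and $U'=2k^{-1/2}\sum_{\epsilon_i=1}V_i$. The $V_i$ are independent and $U'$ is a function of $V_+$, so
$$\sum_{\epsilon_i=-1}I(\omega_i;Y)\le I(V_-;Y\mid V_+)\le\mathrm E\,\mathrm{KL}(\mathbb P_U\,\|\,\mathbb P_{U'})=\frac1{2\delta^2k}\,\mathrm E\,\mathcal Q_T\Big(\sum_i\epsilon_iV_i\Big).$$
The joint law of $T$ and the $V_i$ does not depend on the signs. Averaging over all signs therefore cancels the cross terms, however $T$ was chosen. By (i), $\mathcal Q_T(V_i)\le4^dn(\xi_i^2+\xi_i'^2)$, and so
$$\frac12\sum_iI(\omega_i;Y)\le4^dn/\delta^2.$$

For $c$ small enough, Lemma 4.5 applies and gives $\mathrm E\|U-\widehat X\|^2\ge63/64$. Hence $(\mathrm E\|X-\widehat X\|^2)^{1/2}\ge\sqrt{63/64}-\delta>1/2$, and the same bound holds for some value of the frequencies. $\square$

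### 4.5. Proof of Theorem 3.4

Here the constants may depend on the catalogue and on the law of $X$.

(i) *The procedure.* Fix $J$. For $m\ge C_1$, let $\ell$ be the largest integer with $C_12^\ell\le m$, and let $\mathcal A_m$ be the family of the sets (4.1) with $\Gamma_i\in\mathcal G_i$. For $m<C_1$ put $\mathcal A_m=\{\emptyset\}$. The members of $\mathcal A_m$ have at most $m$ elements, and $\ln\#\mathcal A_m\le Cm^{1-\eta}$. By (3.1) and Lemma 4.2, some $S_m^*\in\mathcal A_m$ satisfies
$$\sum_{l\notin S_m^*}v_l\le Cm^{-2a}.\tag{4.6}$$

We construct sets $K_b\subset\mathbb Z^d$ and polynomials $\widetilde g_b$ with spectrum in $K_b$, starting from $K_{B+1}=\emptyset$ and $\widetilde g_{B+1}=0$. We keep the notation $r,m,\nu,L_b,z_*,\rho$, and we put $\Lambda=m^{\eta/2}$. Let $[\psi]_\Lambda$ be the function obtained by truncating the real and imaginary parts of $\psi$ to $[-\Lambda,\Lambda]$.

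A *test function for* $S\in\mathcal A_m$ is a function
$$\psi^\circ=[\psi-P_{S'}\psi]_\Lambda+P_{S'}\psi,$$
where $S'\in\mathcal S_m$, the spectrum of $\psi$ lies in $S\setminus K_{b+1}$, $\|\psi\|\le1$ and $\|\psi^\circ-\psi\|\le2^{-b/2}$. Let $\Phi(S)$ be the supremum of $\operatorname{Re}L_b(\psi^\circ)$ over these functions, and let $\widehat S$ maximize $\Phi$. With $L_b'$ defined like $L_b$ from the second batch, we set
$$K_b=K_{b+1}\cup\widehat S,\qquad\widetilde g_b=\widetilde g_{b+1}+\sum_{l\in K_b}L_b'(\phi_l)\phi_l .$$
The boxes are assembled as before. Since $\#K_b\le2m$,
$$\mathrm E_b\|g-\widetilde g_b\|^2\le\mathrm E_b\|g-P_{K_b}g\|^2+C2^{-b}\|r\|^2.\tag{4.7}$$

(ii) *Accuracy of the tests.* Let $\Delta$ be the supremum of $|\operatorname{Re}(L_b(\psi^\circ)-\langle r,\psi\rangle)|$ over all admissible $S$, $S'$ and $\psi$. We claim that
$$\mathrm E_b\Delta^2\le C2^{-b}\|r\|^2.\tag{4.8}$$
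Replacing $\langle r,\psi\rangle$ by $\langle r,\psi^\circ\rangle$ costs at most $2^{-b/2}\|r\|$. The part $P_{S'}\psi$ contributes at most $z_*$, which is controlled by Lemma 4.3.

For the truncated part, symmetrization leads to
$$G_S=\sup_\psi\Big|\nu^{-1}\sum_i\epsilon_i\operatorname{Re}r(u_i)\,[\operatorname{Re}\psi(u_i)]_\Lambda\Big|$$
and to its analogue for imaginary parts. Here $\psi$ ranges over the functions with spectrum in $S$ and norm at most one. Given the points, the contraction principle [17, Theorem 4.12] removes the truncation at the cost of a factor $2$. So $G_S$ has mean at most $2\sqrt{m\rho}$.

Changing $\epsilon_i$ changes $G_S$ by at most $2\Lambda|r(u_i)|/\nu$. By the bounded differences inequality, $G_S$ exceeds its mean by $x$ with probability at most $\exp(-x^2/(2\Lambda^2\rho))$. Hence $\max_SG_S^2$ has conditional mean at most
$$C\rho\big(m+\Lambda^2\ln(2\#\mathcal A_m)\big)\le C\rho m,$$
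and (4.8) follows from (4.2).

(iii) *A Gaussian estimate.* Put $\sigma=m^{-a}$, $\delta=m^{\eta/2-1}\sigma^2$ and $S'=\{l:v_l>\delta\}$. By (4.6), $\#S'\le x+Cx^{-2a}/\delta$ for every $x\ge1$. Taking $x=\delta^{-1/(2a+1)}$ gives $\#S'\le Cm^{1-\eta/(4a+2)}$.

By Lemma 4.2(b) and A2.1(ii), $v_l\le C(1+|l|)^{-2\gamma}$, so $w_m(l)\le C\ln(3m)$ on $S'$. Thus $S'\in\mathcal S_m$ for $m\ge m_*$, where $m_*$ does not depend on $J$. Moreover, (4.6) gives
$$\sum_{l\notin S'}v_l\le m\delta+C\sigma^2\le C\Lambda\sigma^2.$$

The set $K_{b+1}$ ranges over a deterministic family of at most $\prod_{b'>b}\#\mathcal A_{m_{b'}}\le\exp(Cm^{1-\eta})$ sets. For each set $K$ of this family put
$$h^K=P_{S_m^*\setminus(K\cup S')}\,g,\qquad Z_K=\big\|h^K-[h^K]_{\Lambda\sigma}\big\|,\qquad Z=\max_KZ_K .$$
The function $h^K$ is centered Gaussian, and $\mathrm E|h^K(u)|^2\le C\Lambda\sigma^2$ for every $u$, by Lemma 4.2(a). As $|x-[x]_\lambda|\le|x|^2/\lambda$, the Gaussian fourth moment gives $\mathrm EZ_K^2\le C\sigma^2$.

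Next, $Z_K$ is a $1$-Lipschitz function of $h^K$, and $\mathrm E|\langle h^K,\psi\rangle|^2\le\delta\|\psi\|^2$, again by Lemma 4.2(a). By Gaussian concentration, $Z_K$ exceeds its mean by $x$ with probability at most $\exp(-x^2/(2\delta))$. Consequently
$$\mathrm EZ^2\le C\sigma^2+C\delta m^{1-\eta}\le C\sigma^2.\tag{4.9}$$

(iv) *The recursion.* Let $m\ge m_*$. Put $h_S=P_{S\setminus K_{b+1}}g$, which equals $P_{S\setminus K_{b+1}}r$, and let $h=h_{S_m^*}$. For every $S$ we have $\Phi(S)\le\|h_S\|+\Delta$.

If $\|h\|\ge\sigma+2^{b/2}Z$, then $\psi=h/\|h\|$ and the set $S'$ of (iii) define a test function for $S_m^*$. In that case $\Phi(S_m^*)\ge\|h\|-\Delta$, and so $\|h_{\widehat S}\|\ge\|h\|-2\Delta$. Since $\|h\|\le\|r\|$, we have in all cases
$$\|h\|^2-\|h_{\widehat S}\|^2\le(\sigma+2^{b/2}Z)^2+4\|r\|\Delta .$$
By orthogonality,
$$\|g-P_{K_b}g\|^2\le\|g-P_{S_m^*}g\|^2+\|h\|^2-\|h_{\widehat S}\|^2.$$

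Combining these bounds with (4.6)–(4.9), we find that $D_b=\mathrm E\|g-\widetilde g_b\|^2$ satisfies
$$D_b\le C2^bm_b^{-2a}+C2^{-b/2}D_{b+1}.$$
For $m_b<m_*$ the same inequality follows from (4.7) and $\mathrm E\|g\|^2\le C$. Also $D_{B+1}\le Cm_{B+1}^{-2a}$. Iteration gives
$$D_1\le n_J^{-2a}\sum_{b\ge1}C^b2^{-b(b-1)/4}\le Cn_J^{-2a},$$
and (4.5) completes the proof. $\square$

### 4.6. Proof of Corollary 3.2

Consider the Euclidean shells $\{s\le|\omega|_2<s+1\}$, $s\in\mathbb N_0$. Let $\mathcal G_i$ consist of the sets of at most $2^i$ cells that are formed by all the cells meeting some union of shells. By comparing volumes, the indices of these shells satisfy $\sum(1+s)^{d-1}\le C2^i$. Since $d\ge2$ and an integer $x$ has $\exp(O(\sqrt x))$ partitions, $\ln\#\mathcal G_i=O(2^{i/2})$. So the catalogue is small.

By isotropy, one cell carries at most a fraction $C(1+s)^{1-d}$ of the mass of shell $s$. Each cell meets a bounded number of shells. Select the shells that have more than half of their mass in the $j$ heaviest cells. Their indices satisfy $\sum(1+s)^{d-1}\le Cj$, so they meet at most $Cj$ cells and lie in $\{|\omega|\le Cj\}$.

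The remaining shells have total mass at most $2f_j$, which is $O(j^{-2a})$ by Lemma 4.1. This proves both (3.1) and A2.1(ii), and Theorem 3.4 applies. $\square$

### 4.7. Proof of Theorem 3.5

For every $0<a'<a$, Corollary 3.1 gives $\mathrm E\widehat D_n=O(n^{-2a'})$. Markov's inequality and the Borel–Cantelli lemma yield $\liminf\widehat a_n\ge a$ almost surely along the powers of two. It remains to bound $\limsup\widehat a_n$ when $a<\infty$.

(i) *We have $f_j\ge j^{-2a-o(1)}$.* Fix $\delta>0$ and take
$$n=\lceil j^{1+\delta}\rceil,\qquad k=\lfloor n/\ln^2n\rfloor,\qquad N=n^{(a+1)/\gamma}.$$
Given the design, the conditional mean of $X$ lies in a fixed space of dimension at most $n$, so $R(\widetilde X_n)\ge e_n$. For large $j$, (4.3) therefore gives
$$e_n^2\le C\Big(f_j+\Big(\frac{j+1}{k+1}\Big)^pf_0+n^{-2a-2}\Big).$$
For $p$ large enough, the last two terms are $o(e_n^2)$. Hence $f_j\ge j^{-2a(1+\delta)-o(1)}$, and $\delta$ is arbitrary.

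(ii) *An exponential bound.* Put $f=f_{2C_0n}$. For any set of at most $2n$ points, the conditional variance of $X(t)$ given the values at these points is at least $f/4$ on a set of volume larger than $1/2$. Otherwise Lemma 4.1, applied to the set $A$ where this variance is smaller than $f/4$, would be contradicted.

Condition on the design and the observations defining $\widetilde X_n$, and on the first $i-1$ held-out points and values. A Gaussian variable differs from any given number by at least half its standard deviation with probability greater than $1/2$. So the event
$$|X(s_i)-\widetilde X_n(s_i)|\ge\sqrt f/4$$
has conditional probability at least $1/4$. By the Azuma–Hoeffding inequality, fewer than $n/8$ of these events occur with probability at most $\exp(-n/32)$. Therefore
$$\mathbb P\big(\widehat D_n<f_{2C_0n}/128\big)\le\exp(-n/32).$$
Together with (i) and the Borel–Cantelli lemma, this gives $\limsup\widehat a_n\le a$ almost surely. $\square$

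**Remark 4.1.** For a centered stationary process in the class $\mathcal H(r_0,\beta_0)$ of [3], every $n$-point design has error at least of order $n^{-(r_0+\beta_0)}$, see [20]. The argument of (i), applied to Theorem 3.1, and Example 1 then show that $a=r_0+\beta_0$. Thus, if $\beta_0>0$, almost surely $\lfloor\widehat a_n\rfloor=r_0$ for all large powers of two $n$.
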